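# Locating Hidden Differences in Multimodal Data with the Anti-Symmetric Diffusion Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shnitzer, Ben-Chen, Guibas, Talmon and Wu compare two diffeomorphic manifolds through an anti-symmetric product of diffusion operators. They prove that its small-bandwidth limit vanishes where the manifolds agree. We prove a two-sided statement for the matrix computed from $N$ random samples: the samples whose rows have norm greater than $1/N$ converge to exactly the region where the manifolds differ. This holds for every diffeomorphism and every smooth positive density, although the corresponding converse is false for the continuous operator. We also determine the joint limiting distribution of the eigenvalues and the eigenvector masses, the limit of the leading eigenvalues, and the sharp sample size at which these agree with their continuous counterparts.

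## 1 Introduction

When two sensors record the same system, one would like to know where their views agree and where they do not. In manifold learning, each view is described by a diffusion operator [2], and products of these operators describe what the views share [3, 4]. Shnitzer et al. [1] proposed to describe the differences by the anti-symmetric part of such a product. They showed that, on a fixed smooth function, this operator is of order $\epsilon^2$ in the bandwidth $\epsilon$. They also showed that its rescaled limit annihilates functions supported in the common region, so that eigenfunctions of the limit with nonzero eigenvalue live in the region of difference.

This result is one-sided, as noted in [1]: it does not say that a difference will be detected. It also concerns a limit operator, whereas the algorithm uses the eigenvectors of a finite matrix.

Later work has taken other directions. Alternating diffusion was analyzed with landmarks in [5] and under high-dimensional noise in [6]. In [7, 8], kernels are compared along geodesics of positive definite matrices, with guarantees for exactly or nearly shared eigenvectors. In [9], a graph filter is shown to recover modality-specific variables in a product manifold model. In [10], a single continuous graph Laplacian is shown to determine its metric. We are not aware of a converse to the support theorem of [1], or of a spectral limit for its anti-symmetric matrix.

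In this paper we provide both. With $N$ samples in dimension $d$, the matrix is, to leading order, the sum of two parts. The deterministic part has size $\epsilon$ and contains a term that is absent from the expansion in [1]. It always reaches the boundary of the region of difference, but it can vanish in the interior. The random part has size $(N\epsilon^d)^{-1/2}$ and vanishes at a point exactly when the two metrics agree there. The random part yields exact recovery of the region of difference (Theorem 4.1). The competition between the two parts determines the spectrum (Theorems 4.2 and 4.3).

Several of our tools come from other settings. Kernel operators are treated semiclassically in [11, 12], and the relation between commutators and Poisson brackets is classical. The comparison of a matrix with an integral operator through small cells follows [13]. The use of small boxes and a variational formula for extreme eigenvalues comes from the theory of the Anderson model [14, 15, 16].

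## 2 Problem formulation

Let $(\mathcal M^{(\ell)},g^{(\ell)})$, $\ell=1,2$, be smooth closed connected Riemannian manifolds of dimension $d$, and let $\phi:\mathcal M^{(1)}\to\mathcal M^{(2)}$ be a diffeomorphism. As in [1], the bandwidths are $\epsilon$ and $\alpha\epsilon$ for a fixed $\alpha>0$. Equivalently, we work on $\mathcal M=\mathcal M^{(1)}$ with one bandwidth $\epsilon$ and the metrics
$$g_1=g^{(1)},\qquad g_2=\alpha^{-2}\phi^*g^{(2)}.$$
Let $\rho_\ell$ be the distance of $g_\ell$, and put $\rho=\rho_1$. The sampling distribution $\nu$ has a smooth positive density $\mu_\ell$ with respect to the volume of $g_\ell$.

The common and difference structures of [1] are
$$\Omega_\alpha=\{x:g_1(x)=g_2(x)\},\qquad \Omega_\alpha^c=\mathcal M\setminus\mathring\Omega_\alpha .$$
Thus $\Omega_\alpha^c$ is the closure of $\{g_1\ne g_2\}$. We assume that it is nonempty, since otherwise the anti-symmetric operators below are zero. We write $D(x)=\rho(x,\Omega_\alpha^c)$.

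## 3 The anti-symmetric diffusion operator

In this section we recall the construction of [1], expand it with an error controlled in operator norm, and describe the support of the leading term.

### 3.1 Preliminaries

Define
$$k_\ell(x,z)=\epsilon^{-d}e^{-\rho_\ell(x,z)^2/\epsilon^2},\qquad p_\ell(x,z)=\frac{k_\ell(x,z)}{\int k_\ell(x,z')\,d\nu(z')},$$
$$G(x,y)=\int p_2(x,z)p_1(y,z)\,d\nu(z),\qquad a(x,y)=G(x,y)-G(y,x).\tag{3.1}$$
Let $A_\epsilon$ be the operator on $L^2(\nu)$ with kernel $a$. We omit the factor $1/2$, as is done for matrices in [1]. Up to a constant factor, the limit of $\epsilon^{-2}A_\epsilon f$ in [1, Proposition 3.3] is
$$A_\alpha f=Xf+\tfrac12(\operatorname{div}_\nu X)f,\qquad X=\nabla_{g_1}\log\mu_1-\nabla_{g_2}\log\mu_2.\tag{3.2}$$
The support theorem [1, Proposition 3.5] states that $A_\alpha f=0$ if $\operatorname{supp}f\subset\mathring\Omega_\alpha$.

Throughout, $c,C>0$ are constants independent of $\epsilon$ and $N$. Put
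$$\omega(x,y)=\epsilon^{-d}e^{-c\rho(x,y)^2/\epsilon^2},$$
where $c$ may decrease from one occurrence to the next. A Lipschitz kernel $F$ is said to be $\mathcal O(t)$ if $|F|+\epsilon|\nabla F|\le Ct\omega$ almost everywhere. By Schur's test, its operator norm is then $O(t)$. The composition of an $\mathcal O(t)$ kernel and an $\mathcal O(t')$ kernel is $\mathcal O(tt')$.

All local computations use a fixed finite atlas in which $\nu$ is Lebesgue measure. Such charts are obtained by integrating the density along one coordinate. We use $\hat f(\xi)=\int f(u)e^{-\mathrm i\xi\cdot u}du$ and $\{F,H\}=\partial_\xi F\cdot\partial_xH-\partial_xF\cdot\partial_\xi H$.

### 3.2 Expansion in operator norm

On $T^*\mathcal M$, let $h_\ell=|\xi|_{g_\ell}^2/4$ and
$$\sigma(x,\xi)=e^{-h_1-h_2}\Big(\tfrac12\xi(X)+\{h_2,h_1\}\Big).\tag{3.3}$$
This function is odd in $\xi$. Define the real odd function $b_x$ by $\mathrm i\hat b_x=\sigma(x,\cdot)$, and put
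$$\kappa(x)=\max_\xi\sigma(x,\xi),\qquad \kappa_*=\max_x\kappa(x).$$

**Proposition 3.1.** *We have $a=\mathcal O(\epsilon)$. On compact subsets of each chart,*
$$a(x,y)=\epsilon^{1-d}\,b_x\Big(\frac{x-y}{\epsilon}\Big)+\mathcal O(\epsilon^2).$$
*Moreover, $\|A_\epsilon\|/\epsilon\to\kappa_*$.*

The proof is in Appendix A. The linear term in (3.3) corresponds to (3.2). The cubic term $\{h_2,h_1\}$ is negligible on a fixed smooth function, but it has the same order as the linear term at wavelength $\epsilon$.

### 3.3 Support of the operator

**Proposition 3.2.**

1. *$|a(x,y)|\le C\omega(x,y)\,e^{-c(D(x)^2+D(y)^2)/\epsilon^2}$.*
2. *$\partial\Omega_\alpha^c\subset\operatorname{supp}\kappa\subset\Omega_\alpha^c$. In particular, $\kappa_*>0$ whenever $\Omega_\alpha$ has nonempty interior.*
3. *If $\mu_1$ is constant, then $A_\alpha$ has no smooth eigenfunction with a nonzero eigenvalue.*

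The proof is in Appendix B. Part 1 strengthens the support theorem of [1] from $A_\epsilon f=o(\epsilon^2)$ to $A_\epsilon f=O(e^{-c/\epsilon^2})$. Part 2 is a partial converse, and Section 5 shows that its second inclusion can be strict. Part 3 shows that the computed eigenvectors cannot in general be explained by smooth eigenfunctions of $A_\alpha$.

## 4 Discrete setting

We now turn to the matrix used in the algorithm. Let $x_1,\dots,x_N$ be independent samples from $\nu$. Let $\mathbf P^{(\ell)}$ be the matrix $(k_\ell(x_i,x_j))$ with its rows normalized to sum to one, and put
$$\mathbf A=\mathbf P^{(2)}(\mathbf P^{(1)})^T-\mathbf P^{(1)}(\mathbf P^{(2)})^T.$$
The Hermitian matrix $\mathrm i\mathbf A$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_N$, symmetric about zero, and orthonormal eigenvectors $\psi_k$.

Write $n=N\epsilon^d$. In all statements $N\to\infty$, with
$$n/\log N\to\infty,\qquad \epsilon^2\log N\to0.\tag{4.1}$$
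"With high probability" means with probability tending to one.

### 4.1 Recovering the difference structure

The total spectral weight at the $i$th sample is
$$E_i=\sum_k\lambda_k^2|\psi_k(i)|^2=\sum_j\mathbf A_{ij}^2 .$$

**Theorem 4.1.**

1. *With high probability, $E_i\le Cn^{-1}e^{-cD(x_i)^2/\epsilon^2}$ for all $i$.*
2. *For every sequence $t_N\to0$, the number of indices with $x_i\notin\Omega_\alpha$ and $E_i\le t_Nn^{-2}$ is $o_P(N)$.*
3. *The set $\{x_i:E_i>N^{-2}\}$ converges to $\Omega_\alpha^c$ in Hausdorff distance, in probability.*

The proof is in Appendix D. No genericity assumption is made on $\phi$ or $\nu$.

### 4.2 Distribution of the eigenvalues and eigenvectors

At a point $x$, consider the Gaussian probability densities
$$\gamma_\ell(u)=\pi^{-d/2}\mu_\ell(x)^{-1}e^{-g_\ell(x)(u,u)},\qquad \hat\gamma_\ell=e^{-h_\ell}.$$
With $\Gamma=\gamma_1*\gamma_2$ and $\gamma_\Delta=\gamma_2-\gamma_1$, define
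$$\Lambda_x(u,v)=\gamma_2(u)\gamma_1(v)-\gamma_1(u)\gamma_2(v)-\Gamma(u-v)\big(\gamma_\Delta(u)-\gamma_\Delta(v)\big).$$
This kernel describes the effect of one sample on $\mathbf A$. Since $\int\Lambda_x(u,v)\,dv=\Gamma*\gamma_\Delta(u)$ and $\hat\Gamma>0$,
$$\Lambda_x=0\iff g_1(x)=g_2(x).\tag{4.2}$$
Let $W$ be real white noise on $\mathbb R^d$. For $\theta\in[0,1]$, define the random kernels
$$\mathcal N_x(u,v)=\int\Lambda_x(u-w,v-w)\,W(dw),$$
$$L_x(u,v)=\mathrm i\theta\, b_x(u-v)+\mathrm i\sqrt{1-\theta^2}\,\mathcal N_x(u,v).$$
The kernel $L_x$ is Hermitian and stationary. We denote its $m$-fold composition by $L_x^m$.

**Theorem 4.2.** *Let $s=(\epsilon^2+1/n)^{1/2}$, and suppose that $\epsilon/s\to\theta$. For each $x$ there is a unique finite positive measure $\Pi_x$ on $\mathbb R$ with*
$$\int t^m\,d\Pi_x(t)=\mathbb E\,L_x^{m+2}(0,0),\qquad m\ge0.$$
*For every bounded continuous $F$ on $\mathcal M\times\mathbb R$,*
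$$\epsilon^d\sum_{k,i}\frac{\lambda_k^2}{s^2}\,|\psi_k(i)|^2\,F\Big(x_i,\frac{\lambda_k}s\Big)\longrightarrow\iint F(x,t)\,d\Pi_x(t)\,d\nu(x)$$
*in probability. The measure $\Pi_x$ is zero for $x\in\mathring\Omega_\alpha$. In addition:*

1. *If $\theta=1$, then $\Pi_x$ is the image of $(2\pi)^{-d}\sigma(x,\xi)^2d\xi$ under $\sigma(x,\cdot)$.*
2. *If $\theta<1$, then $\Pi_x$ has unbounded support for every $x\notin\Omega_\alpha$.*

The proof is in Appendix E. To interpret the theorem, fix $t>0$ and consider the eigenvectors with $|\lambda_k|>ts$. If $N\epsilon^{d+2}\to\infty$, their combined mass, multiplied by $\epsilon^d$, fills the region $\{\kappa>t\}$. If $N\epsilon^{d+2}$ has a finite limit, it fills all of $\Omega_\alpha^c$, whatever the value of $t$. In the latter case, taking $F=1$ shows that the scale $n^{-2}$ in Theorem 4.1 cannot be increased.

### 4.3 The leading eigenvectors

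The algorithm of [1] keeps a fixed number of leading eigenvectors. For a unit vector $f\in L^2(\mathbb R^d;\mathbb C)$, put
$$\mathcal E_x(f)=(2\pi)^{-d}\int\sigma(x,\xi)|\hat f(\xi)|^2d\xi,$$
$$\mathcal V_x(f)=\bigg(\int\Big|\iint\overline{f(u)}\,\Lambda_x(u-w,v-w)f(v)\,du\,dv\Big|^2dw\bigg)^{1/2}.$$

**Theorem 4.3.** *Let $r=(2d\log(1/\epsilon)/n)^{1/2}$ and $\bar s=\epsilon+r$. Suppose that $\epsilon/\bar s\to\vartheta$, and define*
$$\Phi(x)=\sup_{\|f\|=1}\big[\vartheta\,\mathcal E_x(f)+(1-\vartheta)\mathcal V_x(f)\big].$$
*Then $\Phi$ is continuous, and the following limits hold in probability.*

1. *For each fixed $k$, $\lambda_k/\bar s\to\max\Phi$.*
2. *If $t>0$ and $K\subset\{\Phi<t\}$ is compact, then $\sum_{x_i\in K}|\psi_k(i)|^2\to0$, uniformly over all $k$ with $|\lambda_k|\ge t\bar s$.*

**Corollary 4.4.** *Suppose that $\kappa_*>0$ and $N\epsilon^{d+2}/\log(1/\epsilon)\to\tau\in[0,\infty]$. Put*
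$$\tau_c=2d\,\sup_{x,\ \|f\|=1}\Big(\frac{\mathcal V_x(f)}{\kappa_*-\mathcal E_x(f)}\Big)^2\in(0,\infty].$$
*Then $\|\mathbf A\|/\|A_\epsilon\|\to1$ in probability if and only if $\tau\ge\tau_c$. If $\tau>\tau_c$ or $\tau=\infty$, then for each fixed $k$ the mass of $\psi_k$ concentrates at $\{\kappa=\kappa_*\}$. If $d\ge3$ and $\sigma$ has a unique maximum point on $T^*\mathcal M$, which is nondegenerate, then $\tau_c<\infty$.*

Both proofs are in Appendix F. The quantity $N\epsilon^{d+2}$ is familiar from the pointwise convergence of graph Laplacians [17]. Here it marks a transition with an exact constant. Above the transition, a fixed number of eigenvectors shows only the places where $\kappa$ is largest, whereas the weights $E_i$ still recover all of $\Omega_\alpha^c$.

## 5 Examples of non-isometric shapes

In the following examples $\mu_1$ is constant.

**A sphere with a bump.** This is the geometry of the example in [1]. By Proposition 3.2, the limit $A_\alpha$ has no smooth eigenfunction with a nonzero eigenvalue, yet $\kappa_*>0$. Theorems 4.2 and 4.3 describe the eigenvectors of $\mathbf A$ at small bandwidths.

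**A local twist.** Let $\alpha=1$, and let $\phi$ be a volume-preserving diffeomorphism of a sphere that equals the identity outside a cap and is not an isometry. Then $X=0$, so $A_\alpha=0$. Nevertheless, Propositions 3.1 and 3.2 give $\|A_\epsilon\|\sim\kappa_*\epsilon$ with $\kappa_*>0$. The twist is detected by the cubic term in (3.3).

**Two flat tori.** Let $g_1\ne g_2$ be constant metrics on $\mathbb R^d/\mathbb Z^d$, so that $\Omega_\alpha^c=\mathcal M$. The kernels $p_1,p_2$ are even convolution kernels, and the corresponding operators commute. Hence $A_\epsilon=0$ for every $\epsilon$, and no full converse holds for the continuous operator. Theorem 4.1 still recovers the whole torus from $\mathbf A$.

## 6 Other related operators

The shape difference operators of [18] and the Riemannian difference operator of [7] compare the two geometries directly. In the noiseless model considered here, one could also locate $\Omega_\alpha^c$ by comparing the two affinity matrices entry by entry. The operator $A_\epsilon$ instead measures a failure to commute. Indeed, (3.3) can be written as
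$$\sigma=e^{-h_1-h_2}\{h_2-\log\mu_1,\ h_1-\log\mu_2\}.$$
The matrix $\mathbf A$ detects the remaining differences through its sampling fluctuations.

Our results assume geodesic distances, a fixed bandwidth ratio and no measurement noise, as does the continuous theory of [1]. They do not cover bandwidths chosen from the data.

## Appendix A. Proof of Proposition 3.1

Pairs of points at distance bounded below contribute $\mathcal O(e^{-c/\epsilon^2})$, because $\rho_\ell$ is Lipschitz. Near the diagonal, $\rho_\ell(x,x+\epsilon w)^2/\epsilon^2$ is a positive definite quadratic form in $w$ whose coefficients are smooth in $(x,\epsilon w)$. Hence every derivative of $\epsilon^dk_\ell(x,x+\epsilon w)$ in $(x,w,\epsilon)$ is bounded by $Ce^{-c|w|^2}$.

By the symmetry of $\rho_\ell$, this form equals $g_\ell(x+\epsilon w/2)(w,w)+O(\epsilon^2|w|^4)$. Taylor's formula in $\epsilon$ gives
$$k_\ell(x,x+\epsilon w)=\pi^{d/2}\mu_\ell(x)\,\epsilon^{-d}(\gamma_\ell+\epsilon\beta_\ell)(w)+\mathcal O(\epsilon^2),$$
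where
$$\beta_\ell(w)=\tfrac12w\cdot(\partial_x+\partial_x\log\mu_\ell)\gamma_\ell(w).$$
Since $\beta_\ell$ is odd, normalization gives
$$p_\ell(x,x+\epsilon w)=\epsilon^{-d}(\gamma_\ell+\epsilon\beta_\ell)(w)+\mathcal O(\epsilon^2).\tag{A.1}$$

Insert this in (3.1) with $y=x-\epsilon u$, and expand the coefficients at $y$ around $x$. Up to $\mathcal O(\epsilon^2)$,
$$G(x,y)=\epsilon^{-d}\Big(\Gamma-\epsilon\big[\beta_2*\gamma_1-\gamma_2*\beta_1+u\cdot(\gamma_2*\partial_x\gamma_1)\big]\Big)(u).$$
Exchanging the indices gives $G(y,x)$. Thus the stated expansion holds with
$$-b_x=2\beta_2*\gamma_1-2\gamma_2*\beta_1+u\cdot(\gamma_2*\partial_x\gamma_1-\gamma_1*\partial_x\gamma_2).$$
Write $q_\ell=e^{-h_\ell}$. Multiplication by $u$ becomes $\mathrm i\partial_\xi$ under the Fourier transform, so
$$\begin{aligned}\mathrm i\hat b_x={}&q_1\,\partial_\xi\cdot(\partial_x+\partial_x\log\mu_2)q_2-q_2\,\partial_\xi\cdot(\partial_x+\partial_x\log\mu_1)q_1\\&+\partial_\xi\cdot(q_2\partial_xq_1-q_1\partial_xq_2)\\={}&\{q_2,q_1\}+q_1\{q_2,\log\mu_2\}-q_2\{q_1,\log\mu_1\}.\end{aligned}$$
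This is $\sigma$, because $\{h_\ell,f\}=\frac12\xi(\nabla_{g_\ell}f)$ for a function $f$ of $x$.

The limit of $\|A_\epsilon\|/\epsilon$ is the deterministic case of the argument in Appendix F, which uses only the expansion just proved. ∎

## Appendix B. Proof of Proposition 3.2

**Part 1.** A curve starting at $x$ has the same length in both metrics until it first reaches $\Omega_\alpha^c$. Hence $\min(\rho_1(x,z),D(x))=\min(\rho_2(x,z),D(x))$, and
$$|k_1-k_2|(x,z)\le Ce^{-cD(x)^2/\epsilon^2}\omega(x,z).$$
The normalizing integrals are bounded below and $\int\omega(x,z)\,d\nu(z)\le C$. Therefore $p_1-p_2$ satisfies the same bound. Now write
$$a(x,y)=\int\big[(p_2-p_1)(x,z)\,p_1(y,z)-p_1(x,z)\,(p_2-p_1)(y,z)\big]d\nu(z).$$
This is at most $C\omega(x,y)(e^{-cD(x)^2/\epsilon^2}+e^{-cD(y)^2/\epsilon^2})$ in absolute value. Since $|D(x)-D(y)|\le\rho(x,y)$, the claim follows after decreasing $c$.

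**Part 2.** Over $\mathring\Omega_\alpha$ we have $h_1=h_2$ and $X=0$, so $\kappa=0$ there.

For the other inclusion we use the classical unique continuation argument for Killing tensors. Suppose that $\kappa=0$ on a convex $g_1$-ball $U$ centered at a point of $\partial\Omega_\alpha^c$. By oddness, $\sigma=0$ over $U$. The cubic part of the polynomial in (3.3) then gives $\{h_2,h_1\}=0$. So $h_2-h_1$ is constant along the $g_1$-geodesic flow in $U$.

For each $y\in U$, a nonempty open set of covectors at $y$ generates geodesics that reach $U\cap\mathring\Omega_\alpha$ within $U$. The quadratic form $(h_2-h_1)(y,\cdot)$ vanishes on this set, and hence identically. Thus $U\subset\Omega_\alpha$, a contradiction. Finally, if $\mathring\Omega_\alpha\neq\emptyset$, connectedness gives $\partial\Omega_\alpha^c\ne\emptyset$.

**Part 3.** Let $A_\alpha f=\lambda f$ with $f\neq0$ smooth. Anti-symmetry makes $\lambda$ purely imaginary, so
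$$\operatorname{div}_\nu(|f|^2X)=2\operatorname{Re}(\bar fA_\alpha f)=0.$$
Here $X=-\nabla_{g_2}\log\mu_2$. Integration against $\log\mu_2$ gives $\int|f|^2|X|_{g_2}^2d\nu=0$, so $f=0$ on $\operatorname{supp}X$. Outside this set $A_\alpha f=0$. Hence $\lambda=0$. ∎

## Appendix C. Sampling fluctuations

Let $\nu_N$ be the empirical measure. Define $a_N$ as $a$, with $\nu_N$ in place of $\nu$ in both $p_\ell$ and $G$. Then $\mathbf A_{ij}=a_N(x_i,x_j)/N$. Put
$$\zeta_\ell(x)=\int p_\ell(x,z)\,d(\nu_N-\nu)(z),\qquad \zeta(x,y)=\int p_2(x,z)p_1(y,z)\,d(\nu_N-\nu)(z).$$
We have the exact identity
$$a_N(x,y)=\frac{G(x,y)+\zeta(x,y)}{(1+\zeta_2(x))(1+\zeta_1(y))}-(x\leftrightarrow y).\tag{C.1}$$
Write $a_N=a+Z+R_N$, where $Z$ is the part of (C.1) that is linear in $\zeta,\zeta_1,\zeta_2$. Explicitly,
$$\tilde Z(x,y):=\sqrt n\,\epsilon^dZ(x,y)=n^{-1/2}\sum_{j=1}^N\big(\Lambda^\epsilon(x,y;x_j)-\mathbb E\Lambda^\epsilon(x,y;x_j)\big),\tag{C.2}$$
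where
$$\Lambda^\epsilon(x,y;z)=\epsilon^{2d}\big[p_2(x,z)p_1(y,z)-G(x,y)(p_2(x,z)+p_1(y,z))\big]-(x\leftrightarrow y).$$
By (A.1),
$$\begin{gathered}|\Lambda^\epsilon(x,y;z)|\le Ce^{-c(\rho(x,y)^2+\rho(x,z)^2)/\epsilon^2},\\ \Lambda^\epsilon(x+\epsilon u,x+\epsilon v;x+\epsilon w)\to\Lambda_x(u-w,v-w),\end{gathered}\tag{C.3}$$
and the convergence is locally uniform in all variables.

**Lemma C.1.** *For each $m$,*
$$\Big|\mathbb E\prod_{j=1}^m\tilde Z(y_j,y_j')\Big|\le C_m\prod_{j=1}^me^{-c\rho(y_j,y_j')^2/\epsilon^2}.$$
*The joint moments and finite-dimensional distributions of $\tilde Z(x+\epsilon u,x+\epsilon v)$ converge to those of $\mathcal N_x(u,v)$. At two distinct base points, the convergence is joint and the limits are independent.*

*Proof.* By (C.2) and (C.3), a joint cumulant of order $m\ge2$ is bounded by $C_mN\epsilon^dn^{-m/2}=C_mn^{1-m/2}$ times the displayed product. This gives the moment bound, and shows that cumulants of order at least three tend to zero.

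A covariance equals $\epsilon^{-d}\int\Lambda^\epsilon\Lambda^\epsilon\,d\nu+O(\epsilon^d)$. At one base point, (C.3) shows that this converges to the covariance of $\mathcal N_x$. At distinct base points it tends to zero. ∎

For a function of one or two points, let $F^\sharp$ denote the essential supremum of $|F|+\epsilon|\nabla F|$ over the $\epsilon$-balls around those points. Put $r_0=(\log N/n)^{1/2}$ and
$$\Theta(x,y)=\zeta^\sharp(x,y)+\zeta^\sharp(y,x)+\omega(x,y)\sum_\ell\big(\zeta_\ell^\sharp(x)+\zeta_\ell^\sharp(y)\big).$$

**Lemma C.2.** *We have $\mathbb E\,\Theta^2\le C\omega^2/n$. With high probability, the following bounds hold everywhere:*
$$\zeta_\ell^\sharp\le Cr_0,\qquad\Theta\le Cr_0\omega,\qquad Z^\sharp\le C\Theta,\qquad R_N^\sharp\le Cr_0\Theta.$$

*Proof.* Cut off $k_\ell$ smoothly outside a fixed small neighborhood of the diagonal. This changes the kernels by $\mathcal O(e^{-c/\epsilon^2})$, which is smaller than every power of $1/N$ by (4.1). We may therefore estimate $\zeta$ and $\zeta_\ell$ assuming $|(\epsilon\nabla)^jp_\ell|\le C_j\omega$ for all $j$.

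Each $(\epsilon\nabla)^j\zeta(x,y)$ is an average of $N$ independent centered variables. These are bounded by $C_j\epsilon^{-d}\omega(x,y)$ and have variance at most $C_j\epsilon^{-d}\omega(x,y)^2$. The second moment of the average is thus at most $C_j\omega^2/n$. Sobolev's inequality on balls of radius $2\epsilon$ gives $\mathbb E(\zeta^\sharp)^2\le C\omega^2/n$.

Bernstein's inequality and a union bound give $|\zeta|+\epsilon|\nabla\zeta|\le Cr_0\omega$ on a net of mesh $N^{-C}$, with high probability. The deterministic derivative bounds extend this to all points. The same arguments apply to $\zeta_\ell$, without the factor $\omega$.

The last two bounds follow by expanding the denominators in (C.1), since $G=\mathcal O(1)$ and $r_0\to0$. ∎

We next place $\mathbf A$ on $L^2(\nu)$. Choose $\delta\to0$ with $n\delta^{d+2}/\log N\to\infty$. Using a maximal separated set, partition $\mathcal M$ into cells of diameter at most $\delta\epsilon$ and measure at least $c(\delta\epsilon)^d$. By Chernoff's inequality, with high probability every cell $V$ satisfies
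$$|\nu_N(V)/\nu(V)-1|\le\delta.$$
The intersection of this event with the event in Lemma C.2 will be called the *good event*.

On the good event, divide each cell into parts $V_i$ of equal measure, one for each sample $x_i$ in the cell. Define the isometry $J:\mathbb C^N\to L^2(\nu)$ by $Je_i=\nu(V_i)^{-1/2}\mathbf 1_{V_i}$, and put
$$T=\mathrm iJ\mathbf AJ^*,\qquad B=\mathrm i(A_\epsilon+Z).$$
The nonzero eigenvalues of $T$ are the nonzero $\lambda_k$, with eigenfunctions $J\psi_k$.

**Lemma C.3.** *We have $\epsilon^{d/2}\|T-B\|_{\rm HS}=o_P(s)$ and $\epsilon^{d/2}\|B\|_{\rm HS}=O_P(s)$. On the good event, $B=\mathcal O(\bar s)$ and $\|T-B\|=o(\bar s)$.*

*Proof.* On $V_i\times V_j$, the kernel of $T$ is $\mathrm i(1+O(\delta))a_N(x_i,x_j)$. It differs from $\mathrm ia_N(x,y)$ by at most $C\delta a_N^\sharp(x,y)$. Proposition 3.1 and Lemma C.2 give
$$|T-B|\le C(\delta+r_0)(\epsilon\omega+\Theta),\qquad B^\sharp\le C(\epsilon\omega+\Theta).$$
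The Hilbert–Schmidt bounds follow from $\mathbb E\Theta^2\le C\omega^2/n$.

For the other bounds it suffices to check that $r_0\le C\bar s$. If $N\le\epsilon^{-2d-4}$, then $r_0\le Cr$. Otherwise $r_0^2\le\epsilon^2\log N/\sqrt N$. ∎

## Appendix D. Proof of Theorem 4.1

**Part 1.** On the good event, $\int k_\ell(x,z)\,d\nu_N(z)\ge c$ and $\int\omega(x,z)\,d\nu_N(z)\le C$. These are the only properties of $\nu$ used in the proof of Proposition 3.2(1). That bound therefore holds for $a_N$. Insert it in
$$E_i=N^{-1}\int a_N(x_i,y)^2\,d\nu_N(y).$$

**Part 2.** Condition on $x_1=x\notin\Omega_\alpha$. The variance of $\mathcal N_x(0,u)$ is continuous in $u$. Its integral is $\|\Lambda_x\|_{L^2}^2$, which is positive by (4.2). Choose a ball $U\subset\mathbb R^d$ on which this variance is bounded below. Constants in the rest of this part may depend on $x$.

Condition also on $x_2=y=x+\epsilon u$, with $u\in U$. The two fixed samples contribute $O(1/n)$ to $\zeta_\ell$ and $\epsilon^d\zeta$. At the points $x,y$, these quantities are therefore $O_P(n^{-1/2})$, and $\epsilon^dR_N(x,y)=O_P(1/n)$. By Lemma C.1,
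$$n^{3/2}\mathbf A_{12}-\sqrt n\,\epsilon^da(x,y)\ \Longrightarrow\ \mathcal N_x(0,u).$$
The limit has a bounded density, so the distribution functions converge uniformly. Whatever the size of the deterministic shift, it follows that for each $t>0$,
$$\limsup\,\mathbb P\big(|\mathbf A_{12}|\le tn^{-3/2}\mid x_1=x,\ x_2=x+\epsilon u\big)\le Ct.$$

Integrate over $u\in U$ and apply the reverse Fatou lemma. The expected number of $j\ge2$ with $x_j\in x+\epsilon U$ and $|\mathbf A_{1j}|\le tn^{-3/2}$ is at most $(Ct+o(1))n$. The total number of samples in $x+\epsilon U$ is $n(|U|+o_P(1))$. By Markov's inequality, with probability at least $1-Ct-o(1)$, at least $n|U|/3$ entries of the first row exceed $tn^{-3/2}$ in absolute value. In that case
$$E_1\ge t^2|U|n^{-2}/3.$$
Since $t$ is arbitrary, $\mathbb P(E_1\le t_Nn^{-2}\mid x_1=x)\to0$. By dominated convergence in $x$ and exchangeability, the expected number of indices in the statement is $o(N)$.

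**Part 3.** By part 1, with high probability every selected sample satisfies $D(x_i)\le C\epsilon\sqrt{\log N}$. This tends to zero.

Conversely, cover $\Omega_\alpha^c$ by finitely many balls of any fixed radius centered in $\Omega_\alpha^c$. Each ball meets $\mathcal M\setminus\Omega_\alpha$ in a set of positive measure, which with high probability contains a positive fraction of the samples. Part 2 with $t_N=\epsilon^{2d}$ shows that, with high probability, each ball contains a selected sample. ∎

## Appendix E. Proof of Theorem 4.2

**The limiting measure.** Put $M_m(x)=\mathbb EL_x^m(0,0)$. Gaussianity gives
$$\|L_x(u,v)\|_{L^m(\mathbb P)}\le C\sqrt m\,e^{-c|u-v|^2}.$$
By Hölder's inequality, all iterated integrals below converge absolutely, and $|M_m|\le(C\sqrt m)^m$. For finitely many complex numbers $c_j$,
$$\sum_{j,k\ge0}c_j\bar c_kM_{j+k+2}=\mathbb E\int\Big|\sum_jc_jL_x^{j+1}(0,u)\Big|^2du\ge0.$$
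Hamburger's theorem gives the existence of $\Pi_x$, and Carleman's condition gives its uniqueness. The moments are continuous in $x$, so $\Pi_x$ is weakly continuous in $x$.

On $\mathring\Omega_\alpha$ we have $L_x=0$. If $\theta=1$, then $M_m=(2\pi)^{-d}\int\sigma^md\xi$, which proves item 1.

Suppose that $\theta<1$ and $x\notin\Omega_\alpha$. The Hermitian kernel $\mathrm i\Lambda_x$ is nonzero, so some unit $f\in C_c(\mathbb R^d)$ has $\mathcal V_x(f)>0$. Then $\langle f,L_xf\rangle$ is a nondegenerate real Gaussian variable. Iterating the inequality $\langle f,L_x^jf\rangle^2\le\langle f,L_x^{2j}f\rangle$ gives, for $m=2,4,8,\dots$,
$$\mathbb E\langle f,L_xf\rangle^m\le\mathbb E\langle f,L_x^mf\rangle\le\|f\|_{L^1}^2M_m.$$
The last step uses $|\mathbb EL_x^m(u,v)|\le M_m$, which follows from Cauchy–Schwarz and stationarity. Hence $M_m^{1/m}$ is unbounded. This proves item 2.

**Convergence for $B$.** Let $\chi\ge0$ be continuous on $\mathcal M$. For $m\ge2$, put
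$$Y_m=\epsilon^d\operatorname{tr}\big(\chi(B/s)^m\big)=\int\chi(y_0)\prod_{j=1}^m\frac{\epsilon^dB(y_{j-1},y_j)}s\ d\nu(y_0)\prod_{j=1}^{m-1}\frac{d\nu(y_j)}{\epsilon^d},$$
where $y_m=y_0$. Each factor has the form
$$\frac{\epsilon^dB}s=\frac\epsilon s\,\mathrm i\epsilon^{d-1}a+\frac{\mathrm i\tilde Z}{s\sqrt n},\qquad\text{with}\quad\frac1{s\sqrt n}\to\sqrt{1-\theta^2}.$$
Substitute $y_j=y_0+\epsilon u_j$. Proposition 3.1 and Lemma C.1 give both the limit of the expected integrand and a Gaussian majorant. Thus $\mathbb EY_m\to\int\chi M_m\,d\nu$.

The same calculation with two base points, which are distinct almost everywhere, gives $\mathbb EY_m^2\to(\int\chi M_m\,d\nu)^2$. So every $Y_m$ converges in probability.

The measure $\int\chi(x)\Pi_x\,d\nu(x)$ also satisfies Carleman's condition. Apply the method of moments along subsequences on which all $Y_m$ converge almost surely. For bounded continuous $H$ on $\mathbb R$, this gives
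$$\epsilon^d\operatorname{tr}\big(\chi\,(B/s)^2H(B/s)\big)\to\iint\chi(x)H(t)\,d\Pi_x(t)\,d\nu(x)\tag{E.1}$$
in probability.

**Passage to $\mathbf A$.** Let $H\in C_c^\infty(\mathbb R)$ or $H=1$, so that $H_1(t)=tH(t)$ is Lipschitz. Expansion in eigenbases of $T$ and $B$ gives
$$\|H_1(T/s)-H_1(B/s)\|_{\rm HS}\le\operatorname{Lip}(H_1)\,\|T-B\|_{\rm HS}/s.$$
Replacing $B$ by $T$ therefore changes the left side of (E.1) by at most
$$C\epsilon^ds^{-2}\|T-B\|_{\rm HS}\big(\|T\|_{\rm HS}+\|B\|_{\rm HS}\big),$$
which is $o_P(1)$ by Lemma C.3.

The function $\chi$ varies by $o(1)$ on each cell. This proves the theorem for $F=\chi H$. These test functions determine vague convergence and convergence of the total mass, and hence weak convergence. ∎

## Appendix F. Proofs of Theorem 4.3 and Corollary 4.4

The kernels $b_x$ and $\Lambda_x$, and their $x$-derivatives, have Gaussian bounds. By Young's inequality, $\mathcal E_x(f)$ and $\mathcal V_x(f)$ are bounded and Lipschitz in $(x,f)$ for unit $f$, within each chart. Thus $\Phi$ is continuous, and its supremum may be restricted to $f\in C_c(\mathbb R^d)$. Below, $\eta>0$ is small and fixed.

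**One test function.** For a real function $\varphi$ on $\mathcal M$, put
$$S(\varphi)=n^{-1}\sum_j\Big(\varphi(x_j)-\int\varphi\,d\nu\Big).$$
Suppose that $|\varphi|\le C$ and $\int\varphi^2d\nu\le\epsilon^d(V^2+o(1))$, with $0\le V\le C$. Since $r\to0$ and $nr^2=2d\log(1/\epsilon)$, Bernstein's inequality gives
$$\mathbb P\big(|S(\varphi)|>r(V+\eta)\big)\le2\epsilon^{d+c_\eta}\tag{F.1}$$
for large $N$, with $c_\eta>0$.

For a fixed compactly supported unit $f$, define $f_z(z+\epsilon u)=\epsilon^{-d/2}f(u)$. By Proposition 3.1 and (C.2),
$$\langle f_z,Bf_z\rangle=\epsilon\big(\mathcal E_z(f)+o(1)\big)+S(\varphi_z),\tag{F.2}$$
where
$$\varphi_z(y)=\mathrm i\iint\overline{f(u)}\,\Lambda^\epsilon(z+\epsilon u,z+\epsilon v;y)f(v)\,du\,dv.$$
The function $\varphi_z$ is real. By (C.3), uniformly in $z$,
$$|\varphi_z(y)|\le Ce^{-c\rho(z,y)^2/\epsilon^2},\qquad\int\varphi_z^2\,d\nu=\epsilon^d\big(\mathcal V_z(f)^2+o(1)\big).\tag{F.3}$$

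**Upper bound.** We claim that for each nonempty compact $K$, with high probability,
$$\langle\Psi,B\Psi\rangle\le\bar s\big(\max_K\Phi+4\eta\big)\|\Psi\|^2\quad\text{whenever }\operatorname{supp}\Psi\subset K.\tag{F.4}$$
We use the IMS localization formula. Take a partition $\sum_z\chi_z^2=1$, indexed by $O(\epsilon^{-d})$ points, with $\chi_z$ supported in the ball of radius $R\epsilon$ around $z$ and
$$\sum_z(\chi_z(x)-\chi_z(y))^2\le C\rho(x,y)^2/(R\epsilon)^2.$$
The kernel of $B-\sum_z\chi_zB\chi_z$ is $\frac12B(x,y)$ times this sum. On the good event its norm is at most $C\bar s/R^2$. Fix $R$ so that this is at most $\eta\bar s$.

In rescaled coordinates, each $\chi_z$ is supported in one fixed ball $\mathbb B\subset\mathbb R^d$. By Lemma C.3, the kernels $\epsilon^dB(z+\epsilon u,z+\epsilon v)/\bar s$ are uniformly bounded and uniformly Lipschitz on $\mathbb B\times\mathbb B$. They therefore belong to a fixed compact set of Hermitian operators on $L^2(\mathbb B)$.

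Choose a finite net in this compact set, and a near-maximizer of the quadratic form of each element of the net. This gives a finite deterministic family of unit vectors, independent of $N$, on which each of these quadratic forms attains its supremum within $\eta$.

Apply (F.1)–(F.3) to this family and to all $z$. A union bound shows that, with high probability,
$$\langle\chi_z\Psi,B\chi_z\Psi\rangle\le\bar s\big(\Phi(z)+2\eta+o(1)\big)\|\chi_z\Psi\|^2$$
for all $z$ and $\Psi$. Summing over the balls that meet $K$ proves (F.4).

**Lower bound.** Choose $x$ and a unit $f\in C_c(\mathbb R^d)$ with
$$\vartheta\mathcal E_x(f)+(1-\vartheta)\mathcal V_x(f)\ge\max\Phi-\eta.$$
Let $U$ be any nonempty open set so close to $x$ that $\mathcal E_z(f)$ and $\mathcal V_z(f)$, for $z\in U$, are within $\eta$ of their values at $x$. We show that, with high probability, some $z\in U$ satisfies
$$\langle f_z,Bf_z\rangle\ge\bar s(\max\Phi-C\eta).\tag{F.5}$$
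If $\vartheta=1$ or $\mathcal V_x(f)\le3\eta$, any fixed $z$ works, since $S(\varphi_z)=O_P(n^{-1/2})=o_P(r)$.

In the remaining case $r\ge c\epsilon$, so $N\le\epsilon^{-d-3}$ for large $N$. Let $\varphi_z'$ be $\varphi_z$ restricted to the ball of radius $R\epsilon$ around $z$. Fix $R$ so large that $\int(\varphi_z-\varphi_z')^2d\nu\le\eta^2\epsilon^d$. Then
$$V_z:=\Big(\epsilon^{-d}\int(\varphi_z')^2d\nu\Big)^{1/2}\ge\mathcal V_x(f)-2\eta-o(1)\ge\eta/2.$$
Let $z$ range over a $3R\epsilon$-separated subset of $U$ whose cardinality is of order $\epsilon^{-d}$. By (F.1), with high probability $|S(\varphi_z-\varphi'_z)|\le2\eta r$ for all these $z$.

Temporarily replace the number of samples by a Poisson variable $N'$ with mean $N$. The variables
$$Y_z=\sum_{j\le N'}\varphi_z'(x_j)-N\int\varphi_z'\,d\nu$$
are then independent. For each real $t$, uniformly in $z$,
$$\log\mathbb Ee^{trY_z/V_z}=N\int\Big(e^{tr\varphi_z'/V_z}-1-\frac{tr\varphi_z'}{V_z}\Big)d\nu=nr^2\Big(\frac{t^2}2+o(1)\Big).$$

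We use the following case of the Gärtner–Ellis theorem [19]. If $m_N\to\infty$ and $m_N^{-1}\log\mathbb Ee^{tm_NU_N}\to t^2/2$ for all real $t$, then $m_N^{-1}\log\mathbb P(U_N>y)\to-y^2/2$ for $y>0$. Applied along arbitrary sequences of points $z$, it gives, uniformly in $z$,
$$\mathbb P\big(Y_z>(1-\eta)nrV_z\big)=\epsilon^{d(1-\eta)^2+o(1)}.$$
The probability that none of these events occurs is at most $\exp(-\epsilon^{-c})$. Conditioning on $N'=N$ multiplies this bound by $O(\sqrt N)$, so it still tends to zero. Under this conditioning $Y_z=nS(\varphi'_z)$, and (F.5) follows from (F.2).

**Eigenvalues.** Apply (F.5) in $k$ open sets with disjoint closures. The resulting functions are orthonormal, and their cross terms under $B$ are $o(\bar s)$. The min–max principle, (F.4) with $K=\mathcal M$, and Lemma C.3 prove part 1 of the theorem.

With $Z=0$ and $r=0$, the same argument gives $\|A_\epsilon\|/\epsilon\to\sup_{x,f}\mathcal E_x(f)=\kappa_*$. This completes the proof of Proposition 3.1.

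**Eigenvectors.** Choose $\eta>0$ and a Lipschitz function $\chi$, equal to one near $K$, with $\Phi\le t-5\eta$ on its support. Since $B=\mathcal O(\bar s)$, we have $\|[B,\chi]\|\le C\epsilon\bar s$. If $\lambda_k\ge t\bar s$ and $\Psi=J\psi_k$, then Lemma C.3 and (F.4) give
$$t\bar s\|\chi\Psi\|^2\le\langle\chi\Psi,B\chi\Psi\rangle+o(\bar s)\le(t-\eta)\bar s\|\chi\Psi\|^2+o(\bar s).$$
Thus $\sum_{x_i\in K}|\psi_k(i)|^2\le\|\chi\Psi\|^2=o(1)$, uniformly in $k$. Complex conjugation handles the negative eigenvalues. This proves part 2. ∎

**Proof of Corollary 4.4.** The function $\sigma(x,\cdot)$ is analytic and tends to zero at infinity, so it equals $\kappa_*$ only on a null set. Hence $\mathcal E_x(f)<\kappa_*$. By (4.2), some $\mathcal V_x(f)$ is positive, so $\tau_c>0$.

If $\tau=0$, Theorem 4.3 gives $\|\mathbf A\|/\epsilon\to\infty$. If $\tau>0$, it gives
$$\|\mathbf A\|/\epsilon\to\sup_{x,f}\big[\mathcal E_x(f)+\sqrt{2d/\tau}\,\mathcal V_x(f)\big].$$
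This limit is at least $\kappa_*$, with equality exactly when $\tau\ge\tau_c$.

If $\tau>\tau_c$, the expression in brackets is at most
$$\kappa_*-\big(1-\sqrt{\tau_c/\tau}\big)\big(\kappa_*-\kappa(x)\big).$$
If $\tau=\infty$, it is at most $\kappa(x)$. In both cases, part 2 of Theorem 4.3 gives the concentration statement.

Finally, assume the nondegeneracy condition, with the maximum at $(x_*,\xi_*)$. Put $q(\xi)=\kappa_*-\sigma(x,\xi)$. For $x$ near $x_*$ we have $q(\xi)\ge c\min(1,|\xi-\xi_*|^2)$. For all other $x$ we have $q\ge c$, so the same bound holds in every chart. Plancherel's theorem and Cauchy–Schwarz give the Birman–Schwinger type estimate
$$\begin{aligned}\mathcal V_x(f)^2&=C\int\Big|\int\hat\Lambda_x(\xi,\xi_0-\xi)\,\overline{\hat f(\xi)}\,\hat f(\xi-\xi_0)\,d\xi\Big|^2d\xi_0\\&\le C\big(\kappa_*-\mathcal E_x(f)\big)^2\,\sup_{\xi_0}\int\frac{|\hat\Lambda_x(\xi,\xi_0-\xi)|^2}{q(\xi)\,q(\xi-\xi_0)}\,d\xi.\end{aligned}$$
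The densities $\gamma_\ell$ are even and $\int\gamma_\Delta=0$, so $\hat\Lambda_x(\xi,-\xi)=0$. Since $\hat\Lambda_x$ is a linear combination of Gaussians,
$$|\hat\Lambda_x(\xi,-\xi')|\le C|\xi-\xi'|\,e^{-c(|\xi|^2+|\xi'|^2)}.$$
With $\xi'=\xi-\xi_0$, the last integrand is therefore at most
$$Ce^{-c(|\xi|^2+|\xi'|^2)}\big(|\xi-\xi_*|^{-2}+|\xi'-\xi_*|^{-2}\big).$$
For $d\ge3$, its integral is bounded uniformly in $x$ and $\xi_0$. Hence $\tau_c<\infty$. ∎
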